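# Sharp Smoothing Thresholds for Gaussian RBF Models with Weights of Both Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuation methods for Gaussian radial basis function (RBF) models start from a minimizer of a strongly smoothed model. Pulkkinen, Mäkelä and Karmitsa proved that a model with negative integral becomes strictly convex in a given ball once the smoothing parameter is large enough. We prove that such a model also acquires a unique global minimizer in the whole space, and we determine how much smoothing this takes. For a common shape parameter, we find the exact worst-case threshold in terms of the radius of a ball containing the centers and the ratio of positive to negative weights. For arbitrary shape parameters, we give thresholds for uniqueness and for convexity that depend on the weights only through the ratio of the masses of the positive and negative parts of the model. For three or more terms, these are optimal in the worst case within a factor of 28, uniformly in all parameters. Finally, a model with negative integral is shown to have a single stationary point for all large smoothing parameters if and only if one of its Gaussian transforms is nonpositive.

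**Keywords:** global optimization; radial basis function; Gaussian transform; continuation method; convexity; log-concavity

## 1 Introduction

A *Gaussian RBF model* is a function

$$m(x)=\sum_{i=1}^n w_i\exp\Big(-\frac{\|x-p_i\|^2}{\gamma_i^2}\Big),\qquad x\in\mathbb R^d, \tag{1}$$

with centers $p_i\in\mathbb R^d$, weights $w_i\in\mathbb R$ and shape parameters $\gamma_i>0$. In derivative-free optimization the weights come from interpolation conditions, and they usually have both signs. Pulkkinen, Mäkelä and Karmitsa [11] proposed to minimize (1) by following a minimizer of its Gaussian transform $h(\cdot,\sigma)$ from a large smoothing parameter $\sigma$ down to zero. Their main result [11, Theorem 4.4 and Corollary 4.1] supplies the starting point. If $\sum_i w_i\gamma_i^d<0$, then $h(\cdot,\sigma)$ is strictly convex in any fixed ball containing the centers for all sufficiently large $\sigma$.

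This result leaves two questions open. First, convexity in a ball does not show that the starting point is the global minimizer of the smoothed model, and convexity in $\mathbb R^d$ is impossible [11, Remark 4.2]. Second, it does not identify the amount of smoothing that is really needed. The convexity test of [11] compares the positive weights with the negative ones, and these can be huge and almost cancel even for a well-behaved function $m$.

The closest earlier results concern functions of one sign. Loog, Duistermaat and Florack [9] found the sharp scale beyond which a blurred nonnegative function with compact support has a single stationary point. They also showed that this property can fail if either hypothesis is dropped. Eventual log-concavity for such data is due to Lee and Vázquez [8], and Ishige [5] characterized the finer concavity properties. Continuation for positive Gaussian mixtures is treated in [12]. For functions of both signs, Mobahi [10] studied asymptotic convexity in fixed balls. To our knowledge, no sharp threshold for uniqueness of the global minimizer has been available for such functions.

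In this paper we answer both questions. Suppose that $\int m<0$ and that the centers lie in a ball of radius $r$. If all shape parameters equal $\gamma$, we show that the global minimizer of $h(\cdot,\sigma)$ in $\mathbb R^d$ is unique and nondegenerate whenever

$$\Big(1-\frac{2r^2}{\sigma^2+\gamma^2}\Big)\exp\Big(-\frac{r^2}{\sigma^2+\gamma^2}\Big)>\frac{\sum_{w_i>0}w_i}{\sum_{w_i<0}|w_i|}. \tag{2}$$

Under the reverse strict inequality uniqueness can fail, so the threshold is exact. When no weight is positive, (2) reduces to the scale found in [9].

For arbitrary shape parameters $\gamma_i\le\Gamma$, let $\vartheta<1$ bound the ratio of the integrals of the positive and negative parts of the *function* $m$. We show that, for $n\ge3$, the worst-case value of $\sigma^2$ needed for uniqueness in $\mathbb R^d$ is

$$\frac{r^2+n\Gamma^2}{1-\vartheta}+\frac{d\,\Gamma^2}{\log(1/\vartheta)} \tag{3}$$

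up to absolute constants. The same holds for convexity in the ball. The size of the weights, the separation of the centers and the smallest shape parameter do not enter. Both results rest on a convexity property that holds in all of $\mathbb R^d$: after a small constant is added, the smoothed model becomes convex on multiplication by the reciprocal of a Gaussian.

Section 2 fixes the notation and states two auxiliary estimates, which are proved in Appendix A. The global convexity property is established in Section 3. In Section 4 we derive the thresholds and prove their sharpness. Section 5 characterizes the models that eventually have only one stationary point, which also corrects [11, Theorem 4.5]. Section 6 lists the remaining questions.

## 2 The Gaussian Transform

Throughout, $m$ is not identically zero, terms with the same center and shape parameter are merged, and zero terms are dropped. We write $\gamma=\min_i\gamma_i$, $\Gamma=\max_i\gamma_i$ and $m^\pm=\max\{\pm m,0\}$. The $L^1$ norm is denoted by $\|\cdot\|_1$, the closed ball by $B(z;r)$, and the derivative along a unit vector $v$ by $\partial_v$.

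**Assumption 2.1.** *The point $z\in\mathbb R^d$ and the radius $r>0$ satisfy $p_i\in B(z;r)$ for all $i$.*

In the proofs we translate so that $z=0$.

**Definition 2.1.** *Let $\sigma>0$, $C_\sigma=(\sqrt\pi\sigma)^{-d}$ and*

$$m_x(y)=C_\sigma\, m(y)\exp\big(-\|y-x\|^2/\sigma^2\big).$$

*The Gaussian transform of $m$ is $h(x,\sigma)=\int m_x(y)\,dy$. Its depth is $U=-\inf_x h(x,\sigma)$.*

We often write $h$ for $h(\cdot,\sigma)$. Since $h$ vanishes at infinity, $U\ge0$, and the infimum is attained if $U>0$. Completing the square gives

$$m_x(y)=C_\sigma\sum_{i=1}^n w_i\exp\Big(-\frac{\|x-p_i\|^2}{\sigma^2+\gamma_i^2}\Big)\exp\Big(-\frac{\|y-q_i\|^2}{(1-\varepsilon_i)\gamma_i^2}\Big), \tag{4}$$

where

$$q_i=(1-\varepsilon_i)p_i+\varepsilon_i x,\qquad \varepsilon_i=\frac{\gamma_i^2}{\sigma^2+\gamma_i^2}\le\varepsilon:=\frac{\Gamma^2}{\sigma^2+\Gamma^2}.$$

Thus $m_x$ is itself a model with $n$ terms and shape parameters at most $\Gamma$. Integrating (4) recovers [11, Theorem 2.1]:

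$$h(x,\sigma)=\sum_{i=1}^n\tilde C_{\sigma,i}w_i\exp\Big(-\frac{\|x-p_i\|^2}{\sigma^2+\gamma_i^2}\Big),\qquad \tilde C_{\sigma,i}=\Big(\frac{\gamma_i^2}{\sigma^2+\gamma_i^2}\Big)^{d/2}. \tag{5}$$

To handle cancellation among the weights, we need to bound moments of $|m_x|$ by its integral. The next two lemmata serve this purpose. Related inequalities for a common shape parameter are due to Erdélyi [3], and Darrow [2] controls cancellation in sums with free shape parameters in the setting of uniform approximation.

**Lemma 2.1.** *Let $F$ be a model on $\mathbb R$ with at most $n$ terms, centers in $(-\infty,0]$ and shape parameters at most $\Gamma$. Then*

$$\int_0^\infty e^{y^2/(2\Gamma^2)}|F(y)|\,dy\le 6^{2n-1}\int_0^\infty|F(y)|\,dy.$$

**Lemma 2.2.** *Let $g$ be a model on $\mathbb R^d$ with at most $n$ terms, centers $q_i$ and shape parameters at most $\Gamma$. Let $c\in\mathbb R^d$ and $R\ge0$.*

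*(a) If $v$ is a unit vector and $|(q_i-c)\cdot v|\le R$ for all $i$, then*

$$\int\big(|(y-c)\cdot v|-R\big)_+^2\,|g(y)|\,dy\le 8n\Gamma^2\|g\|_1 .$$

*(b) If $q_i\in B(c;R)$ for all $i$, then*

$$\int\big(\|y-c\|-R-\Gamma\sqrt d\big)_+^2\,|g(y)|\,dy\le(4d+15n)\Gamma^2\|g\|_1 .$$

Both lemmata are proved in Appendix A. The lengths that arise from them are

$$\rho(R)=R+6\Gamma\sqrt n,\qquad D(R)=\rho(R)+4\Gamma\sqrt d .$$

## 3 Convexity in the Whole Space

For $s>0$, put $E_s(x)=\exp(\|x-z\|^2/s)$. It is classical that $E_{\sigma^2}$ times the Gaussian transform of a nonnegative function is convex, and even log-convex (compare [4]). A minimization problem is governed by the negative part of the model, for which this fact points in the wrong direction. The following theorem shows that adding a small constant repairs the defect everywhere. It needs no sign condition.

**Theorem 3.1.** *Assume 2.1 and let $\sigma>0$. Choose $s,\lambda,b$ in either of the following ways:*

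$$\text{(a)}\quad s=\sigma^2+\gamma^2,\quad \lambda=1-\frac{s-2r^2}{\sigma^2+\Gamma^2},\quad b=\sum_{w_i>0}\tilde C_{\sigma,i}w_i,\qquad\text{provided that } s\ge2r^2;$$

$$\text{(b)}\quad s=\sigma^2,\quad \lambda=\frac{2\rho(r)^2}{\sigma^2},\quad b=C_\sigma\|m^+\|_1 .$$

*Let $\tau=\lambda(U+b)$. Then $E_s\,(h+\tau)$ is convex in $\mathbb R^d$.*

*Proof.* Write $h=V-W$. In case (a), $V$ and $-W$ are the sums of the positive and the negative terms of (5). In case (b), $V(x)=\int m_x^+$ and $W(x)=\int m_x^-$. In both cases

$$0\le V\le b,\qquad 0\le W=V-h\le U+b. \tag{6}$$

Fix $x$ and a unit vector $v$, and put $X=x\cdot v$. Since $\partial_v^2E_s=4s^{-2}(X^2+s/2)E_s$, it suffices to prove

$$\partial_v^2(E_sh)\ge-4s^{-2}\lambda(U+b)(X^2+s/2)E_s . \tag{7}$$

(a) Let $s_i=\sigma^2+\gamma_i^2$, $\eta_i=1-s/s_i\in[0,1)$ and $\varphi_i(x)=\exp(-\|x-p_i\|^2/s_i)$. Differentiation gives

$$\partial_v^2(E_s\varphi_i)=4s^{-2}\Big[\big(\eta_iX+(1-\eta_i)\,p_i\cdot v\big)^2+\frac{\eta_i s}{2}\Big]E_s\varphi_i .$$

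The bracket is nonnegative. By convexity of the square, it is at most

$$\eta_i\Big(X^2+\frac s2\Big)+(1-\eta_i)r^2\le\Big(1-\frac{s-2r^2}{s_i}\Big)\Big(X^2+\frac s2\Big)\le\lambda\Big(X^2+\frac s2\Big).$$

We discard the positive terms of (5), sum over the negative ones, and use (6). This gives (7).

(b) We have $E_sh=C_\sigma\int\exp\big((2x\cdot y-\|y\|^2)/s\big)m(y)\,dy$, and hence

$$\partial_v^2(E_sh)=4s^{-2}E_s\int(y\cdot v)^2m_x\,dy\ge-4s^{-2}E_s\int(y\cdot v)^2m_x^-\,dy .$$

By (4), the centers of $m_x$ satisfy $|q_i\cdot v|\le R:=r+\varepsilon|X|$. Minkowski's inequality, Lemma 2.2(a) and (6) yield

$$\Big(\int(y\cdot v)^2m_x^-\,dy\Big)^{1/2}\le R\sqrt W+\Gamma\sqrt{8n(V+W)}\le\big(r+4\Gamma\sqrt n+\varepsilon|X|\big)\sqrt{U+b}.$$

By the Cauchy–Schwarz inequality and $\varepsilon\le\Gamma/(2\sigma)$,

$$\big(r+4\Gamma\sqrt n+\varepsilon|X|\big)^2\le\Big(\frac{2(r+4\Gamma\sqrt n)^2}{\sigma^2}+\varepsilon^2\Big)\Big(X^2+\frac s2\Big)\le\lambda\Big(X^2+\frac s2\Big).$$

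This proves (7). □

The theorem describes $h$ below the level $-\tau$.

**Lemma 3.1.** *In either case of Theorem 3.1, suppose that $U>\tau$. Then the set $\{h\le-c\}$ is convex for every $c\ge\tau$, and $h$ has exactly one stationary point with $h<-\tau$. This point is the unique global minimizer of $h$ in $\mathbb R^d$, and the Hessian there is at least $2(U-\tau)s^{-1}I$.*

*Proof.* For $c\ge\tau$, the function

$$\psi_c=E_s(h+c)=E_s(h+\tau)+(c-\tau)E_s$$

satisfies $\nabla^2\psi_c\succeq2(c-\tau)s^{-1}E_sI$. Hence $\{h\le-c\}=\{\psi_c\le0\}$ is convex.

Let $x$ be stationary with $h(x)=-c<-\tau$. A global minimizer is such a point. Then $\psi_c$ is strictly convex, and both $\psi_c$ and its gradient vanish at $x$. Therefore $\psi_c>0$, that is, $h>-c$, at every other point. So $x$ is the unique global minimizer and $c=U$. Finally, $\nabla^2\psi_c(x)=E_s(x)\nabla^2h(x)$. □

**Lemma 3.2.** *In either case of Theorem 3.1, with $W$ as in its proof, $(1-\lambda)W(z)>b$ implies $U>\tau$.*

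*Proof.* The hypothesis forces $\lambda<1$. Since $U\ge W(z)-b$, we obtain $(1-\lambda)U>b-(1-\lambda)b=\lambda b$, which is the claim. □

## 4 Choice of Initial Values

We now work under the sign condition of [11].

**Assumption 4.1.** *The model satisfies $\sum_i w_i\gamma_i^d<0$.*

Since $\int m=\pi^{d/2}\sum_i w_i\gamma_i^d$, this says that $\|m^+\|_1<\|m^-\|_1$. We measure cancellation by the ratios

$$\vartheta(m)=\frac{\|m^+\|_1}{\|m^-\|_1},\qquad \vartheta_w=\frac{\sum_{w_i>0}w_i\gamma_i^d}{\sum_{w_i<0}|w_i|\gamma_i^d}.$$

If $m=f_1-f_2$ with $f_1,f_2\ge0$ and $\|f_1\|_1<\|f_2\|_1$, then

$$\vartheta(m)\le\|f_1\|_1/\|f_2\|_1, \tag{8}$$

because $f_1-m^+=f_2-m^-\ge0$. In particular, $\vartheta(m)\le\vartheta_w<1$.

For $\vartheta\in[0,1)$, let $u(\vartheta)\in(0,\frac12]$ be the root of $(1-2u)e^{-u}=\vartheta$. For $t\ge0$, the quantity $(1-2t)e^{-t}-\vartheta$ is positive if $t<u(\vartheta)$ and negative if $t>u(\vartheta)$. Also, $u(\vartheta)\le(1-\vartheta)/2$.

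### 4.1 Choice of $\sigma_0$

Our first criterion can be evaluated directly from the weights.

**Theorem 4.1.** *Assume 2.1. If $\sigma>0$ satisfies*

$$\frac{\sigma^2+\gamma^2-2r^2}{\sigma^2+\Gamma^2}\sum_{w_i<0}\tilde C_{\sigma,i}|w_i|\exp\Big(-\frac{\|z-p_i\|^2}{\sigma^2+\gamma_i^2}\Big)>\sum_{w_i>0}\tilde C_{\sigma,i}w_i, \tag{9}$$

*then all conclusions of Lemma 3.1 hold, with the choice (a). In particular, $h(\cdot,\sigma)$ has a unique global minimizer in $\mathbb R^d$, and its Hessian there is positive definite.*

*Under Assumption 4.1, condition (9) holds for all large $\sigma$. If in addition all shape parameters equal $\gamma$, it holds whenever*

$$\sigma^2+\gamma^2>r^2/u(\vartheta_w). \tag{10}$$

*Proof.* Condition (9) forces $\sigma^2+\gamma^2>2r^2$, and it is the hypothesis of Lemma 3.2 in case (a). Multiplying (9) by $\sigma^d$ and letting $\sigma\to\infty$ gives Assumption 4.1. For equal shape parameters the factors $\tilde C_{\sigma,i}$ cancel, so (9) follows from (2), which is equivalent to (10). □

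**Remark 4.1.** Let the shape parameters be equal, and put $s=\sigma^2+\gamma^2$ and $R_i=\|z-p_i\|+r$. The convexity test of [11, Theorem 4.3] has the form $\sum_{w_i<0}|w_i|k_i>\sum_{w_i>0}w_i$. Here $k_i=(1-2R_i^2/s)e^{-R_i^2/s}$ if $R_i^2\le s$, and $k_i<0$ otherwise. Since $R_i\ge r$ and $R_i\ge\|z-p_i\|$, that test implies (9). If the centers with negative weights lie on the boundary of the ball, the test requires $s>4r^2/u(\vartheta_w)$, four times the value in (10).

**Remark 4.2.** With sums replaced by integrals, the same proof applies to any nonzero finite signed measure $\mu$ whose negative part is supported in $B(z;r)$ and whose masses satisfy $\|\mu^+\|\le\vartheta\|\mu^-\|$ with $\vartheta<1$. Its Gaussian transform has a unique global minimizer whenever $\sigma^2>r^2/u(\vartheta)$.

Condition (9) deteriorates when the weights nearly cancel. Our second criterion depends on $\vartheta(m)$ instead of $\vartheta_w$. For $\vartheta\in[0,1)$ and $R>0$, let $\sigma^*(R)\ge\sqrt2\rho(R)$ be the solution of

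$$\Big(1-\frac{2\rho(R)^2}{\sigma^2}\Big)\exp\Big(-\frac{D(R)^2}{\sigma^2}\Big)=\vartheta . \tag{11}$$

On this range the left side increases from $0$ to $1$, so the solution is unique. It increases with $R$, $n$, $\Gamma$ and $\vartheta$.

**Theorem 4.2.** *Assume 2.1 and 4.1, and let $\vartheta(m)\le\vartheta<1$.*

*(i) If $\sigma>\sigma^*(r)$, then all conclusions of Lemma 3.1 hold, with the choice (b). In particular, $h(\cdot,\sigma)$ has a unique global minimizer in $\mathbb R^d$, and its Hessian there is positive definite.*

*(ii) If $\sigma>\sigma^*(2r)$, then the Hessian of $h(\cdot,\sigma)$ is positive definite throughout $B(z;r)$.*

*Moreover, with the last term read as zero when $\vartheta=0$,*

$$\sigma^*(R)^2\le\frac{4\rho(R)^2}{1-\vartheta}+\frac{64\,d\,\Gamma^2}{\log(1/\vartheta)} . \tag{12}$$

*Proof.* Let $V,W,b$ be as in case (b) of Theorem 3.1. Suppose that all centers lie in a ball $B(c;R)$. Since $\|m\|_1\le2\|m^-\|_1$, Minkowski's inequality and Lemma 2.2(b) give

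$$\Big(\frac{1}{\|m^-\|_1}\int\|y-c\|^2m^-\,dy\Big)^{1/2}\le R+\Gamma\sqrt d+\Gamma\sqrt{8d+30n}\le D(R).$$

By Jensen's inequality, $W(c)\ge C_\sigma\|m^-\|_1\exp(-D(R)^2/\sigma^2)$. For $\sigma>\sigma^*(R)$, it follows from (11) that

$$\Big(1-\frac{2\rho(R)^2}{\sigma^2}\Big)W(c)>C_\sigma\vartheta\|m^-\|_1\ge b. \tag{13}$$

Taking $c=z$ and $R=r$, we obtain (i) from Lemmata 3.2 and 3.1.

For (ii), let $x\in B(z;r)$. Then (13) holds with $c=x$ and $R=2r$, and in particular $V(x)\le b<W(x)$. The centers of $m_x$ lie in $B(z;r)$, hence within distance $2r$ of $x$. Minkowski's inequality and Lemma 2.2(a) therefore give

$$\int((y-x)\cdot v)^2m_x^-\,dy\le(2r+4\Gamma\sqrt n)^2\,W(x)\le\rho(2r)^2\,W(x).$$

Consequently, by (13),

$$\partial_v^2h(x)=\frac2{\sigma^2}\int\Big(\frac{2((y-x)\cdot v)^2}{\sigma^2}-1\Big)m_x\,dy\ge\frac2{\sigma^2}\Big[\Big(1-\frac{2\rho(2r)^2}{\sigma^2}\Big)W(x)-b\Big]>0. \tag{14}$$

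It remains to prove (12), which is clear for $\vartheta=0$. For $\vartheta>0$, let $\sigma^2$ equal its right side. The first factor in (11) is then at least $(1+\vartheta)/2\ge\sqrt\vartheta$. The second factor is also at least $\sqrt\vartheta$, because $D(R)^2\le2\rho(R)^2+32d\Gamma^2$ and $\log(1/\vartheta)\ge1-\vartheta$. Hence $\sigma\ge\sigma^*(R)$. □

Uniqueness survives on the boundary of Assumption 4.1 if the first moment does not vanish.

**Corollary 4.1.** *Assume 2.1. Suppose that $\int m\le0$ and $a=\int(y-z)m(y)\,dy\ne0$. Then the conclusions of Lemma 3.1 hold, with the choice (b), for all $\sigma\ge4D(r)^2\|m\|_1/\|a\|$.*

*Proof.* Put $A=D(r)^2\|m\|_1/\sigma^2$. Since $U+b\le C_\sigma\|m\|_1$, we have $\tau\le2C_\sigma A$. Lemma 2.2(b) gives $\int\|y\|^2|m|\,dy\le\sigma^2A$.

The Hessian of $y\mapsto\exp(-\|y-x\|^2/\sigma^2)$ has norm at most $2/\sigma^2$. We expand this function to first order at $y=0$ and take $x=-\sigma a/(\sqrt2\|a\|)$. Then

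$$\frac{h(x,\sigma)}{C_\sigma}\le e^{-1/2}\Big(\int m-\frac{\sqrt2\|a\|}{\sigma}\Big)+A\le\big(1-4\sqrt2\,e^{-1/2}\big)A<-2A.$$

Thus $U>\tau$. □

### 4.2 Choice of $x_0$

Above the thresholds, the curve traced by the method of [11] can be identified with the curve of global minimizers.

**Theorem 4.3.** *Assume 2.1 and 4.1. Let $J$ be an open half-line on which every $\sigma>0$ satisfies (9) or $\sigma>\sigma^*(r)$, with $\vartheta$ as in Theorem 4.2. Then the global minimizer $x(\sigma)$ is real analytic on $J$ and solves*

$$\nabla_x^2h(x(\sigma),\sigma)\,x'(\sigma)+\partial_\sigma\nabla_xh(x(\sigma),\sigma)=0 .$$

*As $\sigma\to\infty$,*

$$x(\sigma)=x^*+O(\sigma^{-2}),\qquad x^*=\frac{\sum_iw_i\gamma_i^dp_i}{\sum_iw_i\gamma_i^d}.$$

*Proof.* The function $h$ is jointly analytic and tends to zero as $\|x\|\to\infty$, locally uniformly in $\sigma$. Its minimum is negative and attained at a single point, so $x(\sigma)$ is continuous. The Hessian at this point is nonsingular, and the implicit function theorem gives analyticity and the differential equation.

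The stationary points are the zeros of $G(\cdot,\sigma^{-2})$, where

$$G(x,t)=\int(y-x)\,m(y)\,e^{-t\|y-x\|^2}dy .$$

This map is analytic near $(x^*,0)$, vanishes there, and has $\partial_xG(x^*,0)=-(\int m)I$. Hence there is a stationary point $x^*+O(\sigma^{-2})$. At this point $h/C_\sigma\to\int m<0$, whereas $\tau/C_\sigma\le2\rho(r)^2\|m\|_1/\sigma^2\to0$ with the choice (b). By Lemma 3.1, the point equals $x(\sigma)$ for large $\sigma$. □

### 4.3 Sharpness of the Thresholds

Fix $n\ge3$, $d\ge1$, $r>0$, $\Gamma>0$ and $\vartheta\in[0,1)$. Let $\mathcal M$ be the class of models with at most $n$ terms, centers in $B(z;r)$, shape parameters at most $\Gamma$, negative integral and $\vartheta(m)\le\vartheta$. Theorem 4.2 applies to every member of $\mathcal M$, with $\sigma^*$ computed from these fixed parameters.

**Theorem 4.4.** *Let $\sigma>0$.*

*(i) If $\gamma>0$ and $\sigma^2+\gamma^2<r^2/u(\vartheta)$, there is a model with at most three centers in $B(z;r)$, common shape parameter $\gamma$ and $\vartheta_w=\vartheta$ for which $h(\cdot,\sigma)$ has at least two global minimizers.*

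*(ii) If $\sigma<r/\sqrt{u(\vartheta)}$, the global minimizer is not unique for some $m\in\mathcal M$. If $\sigma<2r/\sqrt{u(\vartheta)}$, convexity in $B(z;r)$ fails for some $m\in\mathcal M$.*

*(iii) If $\sigma<\sigma^*(2r)/28$, there is an $m\in\mathcal M$ for which $h(\cdot,\sigma)$ has at least two global minimizers and is not convex in $B(z;r)$.*

Part (i) shows that (10) is exact. Since $\sigma^*(R)\to R/\sqrt{u(\vartheta)}$ as $\Gamma\to0$, part (ii) shows that both thresholds of Theorem 4.2 are exact in this limit. Part (iii), together with (12) and the proof below, gives the order (3).

*Proof.* Let $g_\gamma(y)=C_\gamma\exp(-\|y\|^2/\gamma^2)$, and let $e_1$ be the first coordinate vector. Each example has the form $m=\vartheta f_1-f_2$ with probability densities $f_1,f_2$, so $\vartheta(m)\le\vartheta$ by (8). Also $\int h<0$, so the minimum of $h$ is attained. If $m$ is even and $\partial_1^2h(0)<0$, then $h$ is not convex near the origin, and its global minimizers occur in pairs $\pm x\ne0$.

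*First example.* Let $s=\sigma^2+\gamma^2$ and

$$m=\vartheta g_\gamma-\tfrac12g_\gamma(\cdot-re_1)-\tfrac12g_\gamma(\cdot+re_1).$$

By (5), $\partial_1^2h(0)$ is a positive multiple of $(1-2r^2/s)e^{-r^2/s}-\vartheta$. This is negative for $s<r^2/u(\vartheta)$. That proves (i), and a small $\gamma$ gives the first half of (ii).

For $m=\vartheta g_\gamma(\cdot+re_1)-g_\gamma(\cdot-re_1)$, the value $\partial_1^2h(-re_1)$ is a positive multiple of $(1-8r^2/s)e^{-4r^2/s}-\vartheta$. A small $\gamma$ now gives the second half of (ii).

*Second example.* Let $k=\lfloor(n-1)/2\rfloor$, so that $2k\ge n/2$. Let $f_\delta$ be the probability density proportional to $\sinh^{2k}(\delta y_1)\,g_\Gamma(y)$, and put $m=\vartheta g_\Gamma-f_\delta$. This is an even model with shape parameter $\Gamma$ and centers among $j\delta\Gamma^2e_1$, $|j|\le k$. It belongs to $\mathcal M$ for small $\delta>0$.

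As $\delta\to0$, the density $f_\delta$ converges in $L^1$ to the density proportional to $y_1^{2k}g_\Gamma(y)$. With $q=\sigma^2/(\sigma^2+\Gamma^2)$, the identity in (14) gives

$$\partial_1^2h(0)\longrightarrow\frac{2C_\sigma}{\sigma^2}\,q^{d/2}\Big[q^k\big(1-(2k+1)(1-q)\big)-\vartheta q\Big].$$

Since $q^k\le q$, the limit is negative if $(2k+1)(1-q)>1-\vartheta$. This holds when $\sigma^2<n\Gamma^2/(2(1-\vartheta))$.

*Third example.* For $\vartheta>0$, let

$$m=\tfrac\vartheta2g_\delta(\cdot-\delta e_1)+\tfrac\vartheta2g_\delta(\cdot+\delta e_1)-g_\Gamma .$$

As $\delta\to0$, we have $\partial_1^2h(0)\to2C_\sigma\sigma^{-2}(q^{d/2+1}-\vartheta)$. Since $\log(1+t)\ge2t/3$ on $[0,1]$, the limit is negative when $\Gamma^2\le\sigma^2<d\Gamma^2/(3\log(1/\vartheta))$. The range $\sigma<\Gamma$ is covered by the second example.

Recalling that $u(\vartheta)\le(1-\vartheta)/2$, we conclude that both properties fail for some $m\in\mathcal M$ whenever

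$$\sigma^2<L:=\max\Big\{\frac{2r^2}{1-\vartheta},\ \frac{n\Gamma^2}{2(1-\vartheta)},\ \frac{d\,\Gamma^2}{3\log(1/\vartheta)}\Big\}.$$

On the other hand, (12) gives

$$\sigma^*(2r)^2\le\frac{32r^2+288n\Gamma^2}{1-\vartheta}+\frac{64d\Gamma^2}{\log(1/\vartheta)}\le(16+576+192)L=28^2L .$$

This proves (iii). □

**Remark 4.3.** The gain over the test of [11] can be arbitrarily large. Take $m=-f_\delta$ in the second example, with $r$ fixed. As $\delta\to0$, the weights diverge while their sum stays fixed, so $\vartheta_w\to1$. By Remark 4.1, that test requires $\sigma^2+\Gamma^2>2r^2/(1-\vartheta_w)$, which tends to infinity. Yet $\vartheta(m)=0$, so Theorem 4.2 gives convexity for all $\sigma>\sqrt2\rho(2r)$, independently of $\delta$.

## 5 Stationary Points Far from the Centers

Let $S_\sigma$ be the set of stationary points of $h(\cdot,\sigma)$. It is stated in [11, Theorem 4.5] that $S_\sigma$ tends to $\{x^*\}$. The proof there passes to the limit with $x$ fixed, so it covers only stationary points that stay bounded. Others can exist, because signed solutions of the heat equation need not become one-signed [14].

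For example, let $m(x)=-6e^{-x^2}+5e^{-(x-1)^2}-e^{-(x-2)^2}$, which satisfies Assumption 4.1. With $s=\sigma^2+1$ and $\zeta=e^{2x/s}$, the transform has the sign of

$$-6+5e^{-1/s}\zeta-e^{-4/s}\zeta^2 .$$

This quadratic has two distinct positive roots for every $s$. Hence $h(\cdot,\sigma)$ has at least two local minimizers and a local maximizer for every $\sigma$. In particular, the uniqueness in Section 4 does not extend to local minimizers.

We show that a persistent change of sign is the only obstruction. We begin with nonpositive models, whose weights may still have both signs.

**Theorem 5.1.** *Assume 2.1, $m\le0$ and $\sigma\ge\sqrt2\rho(r)$. Then $S_\sigma$ consists of one point. If the shape parameters are equal, then $\log(-h)$ has a negative definite Hessian in all of $\mathbb R^d$.*

*Proof.* Let $\mathbb E_x$ and $\operatorname{Var}_x$ refer to the probability density $|m_x|/\|m_x\|_1$. Then

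$$\nabla\log(-h)=\frac{2}{\sigma^2}(\mathbb E_xy-x),\qquad \partial_v^2\log(-h)=\frac4{\sigma^4}\operatorname{Var}_x(y\cdot v)-\frac2{\sigma^2}. \tag{15}$$

Put $\rho_0=r+3\Gamma\sqrt n$. By (4) and Lemma 2.2(a),

$$\big(\mathbb E_x(y\cdot v)^2\big)^{1/2}\le\rho_0+\varepsilon\|x\|. \tag{16}$$

At a stationary point $x=\mathbb E_xy$, so

$$\|x\|\le R_1:=\frac{\rho_0}{1-\varepsilon}=\rho_0\Big(1+\frac{\Gamma^2}{\sigma^2}\Big)\le\rho_0+\frac\Gamma{12}<\rho(r).$$

In $B(0;R_1)$, inequality (16) gives $\operatorname{Var}_x(y\cdot v)\le R_1^2<\sigma^2/2$. Thus $\log(-h)$ is strictly concave in a ball containing $S_\sigma$, and the global minimizer is the only stationary point.

For equal shape parameters, the centers of $m_x$ lie in $B(\varepsilon x;r)$. Lemma 2.2(a) then gives $\operatorname{Var}_x(y\cdot v)\le\rho_0^2<\sigma^2/2$ for every $x$. □

**Theorem 5.2.** *Under Assumption 4.1, the following are equivalent.*

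*(a) $h(\cdot,\sigma_1)\le0$ in $\mathbb R^d$ for some $\sigma_1>0$.*

*(b) For all large $\sigma$, we have $h<0$, and $\log(-h)$ has a negative definite Hessian in $\mathbb R^d$.*

*(c) For all large $\sigma$, the set $S_\sigma$ consists of one point.*

*(d) $\sup_{x\in S_\sigma}\|x-x^*\|\to0$ as $\sigma\to\infty$.*

*Proof.* Clearly (b) implies (c), and (c) implies (d) by Theorem 4.3. If (a) fails, then $h(\cdot,\sigma)$ attains a positive maximum for every $\sigma$. Since $h/C_\sigma\to\int m<0$ uniformly on compact sets, the maximizers tend to infinity. Thus (d) fails.

Now assume (a). By (5), $h(\cdot,\sigma_1)$ is a model whose transform with parameter $\sigma$ is $h\big(\cdot,(\sigma_1^2+\sigma^2)^{1/2}\big)$. We may therefore assume that $m\le0$, and we choose $r$ so that Assumption 2.1 holds. By (15), it suffices to bound $\operatorname{Var}_x(y\cdot v)$ uniformly in $x$, $v$ and $\sigma\ge\Gamma$. Put $t=\|x\|/\sigma^2$. For any fixed $t_0$, inequality (16) gives such a bound on $t\le t_0$.

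Split (4) as $m_x/C_\sigma=F_1+F_2$, where $F_1$ collects the terms with $\gamma_i=\Gamma$. After translation by $\varepsilon x$, the Gaussians in $F_1$ are

$$\exp\Big(-\frac{\|y-(1-\varepsilon)p_i\|^2}{(1-\varepsilon)\Gamma^2}\Big).$$

They are linearly independent and depend continuously in $L^1$ on $\varepsilon\in[0,\frac12]$. By compactness, there is a constant $c>0$, depending only on the model and $r$, such that

$$\|F_1\|_1\ge c\exp\Big(-\frac{\|x\|^2}{\sigma^2+\Gamma^2}-2rt\Big).$$

If $F_2\ne0$, let $\gamma'<\Gamma$ be the largest remaining shape parameter of $m$. The centers of $F_2$ lie within distance $r+\Gamma^2t$ of $\varepsilon x$. Hence, with $C$ depending only on the model and $r$,

$$\int(1+\|y-\varepsilon x\|^2)|F_2|\,dy\le C(1+t^2)\exp\Big(-\frac{\|x\|^2}{\sigma^2+\gamma'^2}+2rt\Big).$$

For $\sigma\ge\Gamma$, the ratio of this integral to $\|F_1\|_1$ is at most

$$\frac Cc(1+t^2)\exp\Big(-\frac{(\Gamma^2-\gamma'^2)t^2}{4}+4rt\Big).$$

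Choose $t_0$ so that this is at most $\frac12$ for $t\ge t_0$. For such $t$ we have $\|F_1+F_2\|_1\ge\frac12\|F_1\|_1$. Lemma 2.2(a), applied to $F_1$ with $c=\varepsilon x$, then gives

$$\operatorname{Var}_x(y\cdot v)\le\mathbb E_x\big((y-\varepsilon x)\cdot v\big)^2\le2\rho(r)^2+1 .$$

This proves (b). □

## 6 Conclusions and Future Research

For models with negative integral, we have extended the convexity theorem of [11] to a statement about the whole space. Above an explicit threshold, the smoothed model has a unique nondegenerate global minimizer, its deep sublevel sets are convex, and the minimizers form an analytic curve. The threshold is exact for a common shape parameter. For arbitrary shape parameters and at least three terms, we obtained thresholds that are optimal in the worst case within an absolute factor.

The exact constants for unequal shape parameters remain open. The ratio $\vartheta(m)$ has no closed form in general, so computable bounds better than $\vartheta_w$ would be useful. Finally, our results concern the start of the continuation. They do not guarantee that the traced curve remains globally optimal below the threshold.

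## A Proofs of Lemmata 2.1 and 2.2

The proof of Lemma 2.1 combines two known ideas. The first is to count zeros along the heat flow while point masses are inserted, as in [6], using the variation-diminishing property [7]. The second is the use of an annihilating polynomial, as in Turán's method [13].

**Proof of Lemma 2.1.** By scaling, assume that $\Gamma=1$. We may write

$$F(y)=\sum_{i=1}^nc_ie^{-\alpha_iy^2-\beta_iy},$$

with $c_i\ne0$, $\alpha_i\ge1$, $\beta_i\ge0$ and distinct pairs $(\alpha_i,\beta_i)$. Let $K_t(\xi)=(4\pi t)^{-1/2}e^{-\xi^2/(4t)}$, and define

$$H(\xi,t)=\sum_{\alpha_i<t}c_i\big[K_{t-\alpha_i}(\xi-\beta_i)+K_{t-\alpha_i}(\xi+\beta_i)\big],\qquad \phi(t)=H(0,t).$$

For $v>0$ and $\beta\ge0$, we have $\int_0^\infty e^{-vt}\,2K_t(\beta)\,dt=e^{-\beta\sqrt v}/\sqrt v$ (see [1, 29.3.84]). Therefore

$$\Psi(v):=\frac{F(\sqrt v)}{\sqrt v}=\int_1^\infty e^{-vt}\phi(t)\,dt,$$

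and the integral converges absolutely.

*Step 1: $\phi$ changes sign at most $2n-2$ times.* Let $\alpha=\min_i\alpha_i$. For $t>\alpha$, the function $H(\cdot,t)$ is even and analytic. As $\xi\to+\infty$, it is dominated by the term with $\alpha_i=\alpha$ and the largest $\beta_i$. Hence its sign at infinity, say $\omega$, does not depend on $t$, and its number $Z(t)$ of real zeros, counted with multiplicity, is finite. If $\phi(t)\ne0$, then $Z(t)$ is even and $\phi(t)$ has the sign $\omega(-1)^{Z(t)/2}$.

We use the following fact. Let $\mu$ be a finite signed measure, and let $P$ be a real polynomial of degree $k$ with only real zeros. If $P\mu$ is nonnegative and nonzero, then $K_t*\mu$ has at most $k$ real zeros, counted with multiplicity. Indeed, $K_t*\mu$ has the same zeros as

$$\xi\mapsto\int e^{\xi\eta/(2t)}e^{-\eta^2/(4t)}\,d\mu(\eta).$$

The operator $P(2t\,d/d\xi)$ maps this function to a positive one. By Rolle's theorem, each of its $k$ first-order factors removes at most one zero.

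Let $\alpha\le t<t'$, with no $\alpha_i$ in $(t,t')$. Then $H(\cdot,t')=K_{t'-t}*\mu$, where

$$\mu=H(\xi,t)\,d\xi+\sum_{\alpha_i=t}c_i(\delta_{\beta_i}+\delta_{-\beta_i}).$$

If $t>\alpha$, take for $P$ a suitably signed polynomial whose zeros are the real zeros of $H(\cdot,t)$, multiplied by $\prod_{\alpha_i=t}(\xi^2-\beta_i^2)^2$. This gives

$$Z(t')\le Z(t)+4\,\#\{i:\alpha_i=t\}.$$

If $t=\alpha$, the density part is absent. We then use the same product with one factor omitted, and obtain $Z(t')\le4(\#\{i:\alpha_i=\alpha\}-1)$.

It follows that

$$Y(t)=2\,\#\{i:\alpha_i<t\}-2-Z(t)/2$$

is nondecreasing on $(\alpha,\infty)$, with values in $[0,2n-2]$. Wherever $\phi(t)\ne0$, the number $Y(t)$ is an integer and $\phi(t)$ has the sign $\omega(-1)^{Y(t)}$. This proves the claim. Consequently, there are $N\le2n-2$ points $t_j\ge1$ such that $\phi(t)\prod_{j=1}^N(t-t_j)$ does not change sign.

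*Step 2: a recurrence.* Let $\ell=\log4$, fix $v\in(0,\ell]$, and put $a_k=\Psi(v+k\ell)$. Define the power series

$$A(\zeta)=\sum_{k\ge0}a_k\zeta^k,\qquad Q(\zeta)=\prod_{j=1}^N(1-4^{-t_j}\zeta),\qquad QA=\sum_{k\ge0}b_k\zeta^k .$$

For $k\ge N$,

$$b_k=\int_1^\infty4^{-t(k-N)}\prod_{j=1}^N(4^{-t}-4^{-t_j})\,e^{-vt}\phi(t)\,dt .$$

The integrand does not change sign, so $|b_{k+1}|\le|b_k|/4$ for $k\ge N$.

Consider the submultiplicative norm $\|\sum_kc_k\zeta^k\|_*=\sum_k2^k|c_k|$. We have $\|Q\|_*\le(3/2)^N$ and $\|1/Q\|_*\le2^N$. Moreover,

$$\|QA\|_*\le2\sum_{k\le N}2^k|b_k|\le2\,(3/2)^N\sum_{k\le N}2^k|a_k|\le2\cdot3^N\sum_{k\le N}|a_k| .$$

Hence $\sum_k2^k|a_k|\le2\cdot6^N\sum_k|a_k|$. Since $e^{(v+k\ell)/2}\le2^{k+1}$, integration over $v\in(0,\ell]$ gives

$$\int_0^\infty e^{v/2}|\Psi(v)|\,dv\le4\cdot6^N\int_0^\infty|\Psi(v)|\,dv .$$

The substitution $v=y^2$ and the bound $4\cdot6^N\le6^{2n-1}$ complete the proof. □

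**Proof of Lemma 2.2.** Assume that $c=0$ and $g\ne0$. The restriction of $g$ to a line is a univariate model with at most $n$ terms and shape parameters at most $\Gamma$. Its centers are the projections of the $q_i$ onto the line.

(a) On each line parallel to $v$, apply Lemma 2.1 to the half-lines $y\cdot v\ge R$ and $y\cdot v\le-R$. Integrating over the lines gives

$$\int\exp\Big(\frac{(|y\cdot v|-R)_+^2}{2\Gamma^2}\Big)|g|\,dy\le6^{2n-1}\|g\|_1 .$$

By Jensen's inequality, the integral in (a) is at most $2\Gamma^2(2n-1)(\log6)\|g\|_1\le8n\Gamma^2\|g\|_1$.

(b) Put $T=R+\Gamma\sqrt d$, and let $F(t)=g(tv)$ for a unit vector $v$. For $t\ge T$,

$$t^{d-1}\le T^{d-1}\exp\Big(\frac{(d-1)(t-T)}{T}\Big)\le T^{d-1}\exp\Big(\frac{(t-T)^2}{4\Gamma^2}+d\Big).$$

All centers of $F$ are at most $T$, so Lemma 2.1 yields

$$\int_T^\infty e^{(t-T)^2/(4\Gamma^2)}|F(t)|\,t^{d-1}dt\le e^d\,6^{2n-1}\int_T^\infty|F(t)|\,t^{d-1}dt .$$

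Integration over the directions $v$ gives

$$\int\exp\Big(\frac{(\|y\|-T)_+^2}{4\Gamma^2}\Big)|g|\,dy\le e^d\,6^{2n-1}\|g\|_1 .$$

By Jensen's inequality, the integral in (b) is at most $4\Gamma^2\big(d+(2n-1)\log6\big)\|g\|_1\le(4d+15n)\Gamma^2\|g\|_1$. □
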